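\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{{\mathbb F}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cW}{{\mathcal W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\CA}{\left[\begin{smallmatrix}C\\CA\end{smallmatrix}\right]}

\title[Exact Conditions for Pole Placement]{Exact Conditions for Pole
Placement\\ up to and beyond Kimura's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Rosenthal and Sottile characterized the complex systems that are
arbitrarily pole assignable by static output feedback. Their criterion
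has a linear condition, and a nonlinear condition for each target
polynomial. We remove the nonlinear condition, over $\R$ as well as
$\C$, for minimal systems of order $n$ with $\rank B+\rank\CA\geq n+3$.
We assume that the transfer function $G$ admits no M\"obius involution
$\sigma$ for which $G(s)-G(\sigma s)$ has rank one. Such a system is
arbitrarily pole assignable exactly when its Hermann--Martin curve is an
embedding. The constant $3$ is optimal. We also determine all assignable
polynomials of every minimal system with $\rank B+\rank C>n$.
\end{abstract}
\maketitle

\section{Preliminaries}

Throughout, $\F$ is $\R$ or an algebraically closed field. A system
$(A,B,C)$ over $\F$ with $n$ states, $m$ inputs and $p$ outputs has the
transfer function $G(s)=C(sI-A)^{-1}B$ and the pole placement map
$$
\chi_{(A,B,C)}:\ K\longmapsto\det(sI-A-BKC),
$$
which takes $m\times p$ matrices to monic polynomials of degree $n$.
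We want to decide whether this map is onto for a given system. An
uncontrollable or unobservable mode cannot be moved, so only
\emph{minimal} (controllable and observable) systems are of interest.

A generic complex system has a surjective pole placement map when
$n\leq mp$~\cite{BB}, and a generic real system has one when
$n<mp$~\cite{W92}. For $n=mp$, real surjectivity fails on an open set
if $m$ and $p$ are both even~\cite{RS,EG}, and also if
$(m,p)=(3,4)$~\cite{Hao}. Less is known about individual systems. The
basic result concerns state feedback.

\begin{thm}[Wonham~\cite{Wo}]\label{wonham}
If a minimal system has $\rank C=n$ or $\rank B=n$, then
$\chi_{(A,B,C)}$ is surjective.
\end{thm}

Kimura~\cite{Ki} and Davison and Wang~\cite{DW} showed that the poles of
a minimal system can be placed arbitrarily close to prescribed values
when $\rank B+\rank C>n$. Fletcher and Magni~\cite{FM} studied exact
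placement of distinct poles under this inequality. For larger $n$, a
sufficient condition is the existence of a dependent compensator at
which the extended pole placement map is a
submersion~\cite{W92,LK,RSW,W96}. Deciding whether given poles can be
assigned is NP-hard in general~\cite{Fu}.

There is also a necessary and sufficient condition. Take a left coprime
factorization $G=D^{-1}N$, and let $g_\alpha(s)$ be the maximal minors
of $[D\ N]$. With suitable signs, $\chi_{(A,B,C)}$ is the restriction of
the linear map $k\mapsto\sum k_\alpha g_\alpha$ to an affine chart of
the Grassmannian in its Pl\"ucker embedding. Let $E$ be the
projectivized kernel of this linear map.

\begin{thm}[Rosenthal and Sottile~{\cite[Theorem 2.1]{RS}}]\label{rs}
Let $\F$ be algebraically closed and $n\leq mp$. The map
$\chi_{(A,B,C)}$ is surjective precisely when the following two
conditions hold.
\begin{enumerate}
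\item[(L)] The $g_\alpha$ span all polynomials of degree at most $n$;
that is, $E$ has codimension $n+1$.
\item[(G)] For each point $y\notin E$ in the affine chart of Pl\"ucker
space, the span of $E$ and $y$ meets the Grassmannian outside $E$.
\end{enumerate}
\end{thm}

Condition (L) is one rank computation, whereas (G) asks for the
solvability of infinitely many nonlinear systems. In the next section
we remove (G), and allow real coefficients, in a range that reaches
$n=m+2p-3$, apart from one explicit family of systems. For comparison,
Kimura's inequality stops at $n=m+p-1$. Our result does not cover all
$n\leq mp$; Example~\ref{sharp} shows that (G) is needed again as soon
as our inequality is weakened by one.

Two ideas are borrowed. Assigning one eigenvector at a time goes back
to~\cite{Ki,FM}, and linearizing at a dependent compensator is due to
Wang~\cite{W92,W96}; see also~\cite{LK,RSW}. The new point is to follow
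the double points of the system's curve through the first process,
until the second can be applied.

\section{Main Results}

Let $P_k$ be the space of binary forms of degree $k$, which we identify
with the polynomials of degree at most $k$. Write $\ell_a$ for a linear
form vanishing at $a\in\PP^1$. Points and dimensions of varieties are
taken over the algebraic closure of $\F$.

A \emph{curve of type $(m,p,n)$} is a subbundle $H\subset U\otimes\cO$
on $\PP^1$ of rank $p$ and degree $-n$, where $\dim U=m+p$. Its fibres
$H_s$ define a map from $\PP^1$ to a Grassmannian. We say that $H$ is
\emph{embedded} if this map is injective and its derivative vanishes
nowhere. The \emph{indices} of $H$ are the integers $\nu_i\geq0$ with
$H\cong\bigoplus\cO(-\nu_i)$.

The Hermann--Martin curve of a minimal system is
$H_s=\operatorname{rowspace}[I\ \,G(s)]$. It has type $(m,p,n)$, its
indices are the observability indices, and every curve with $n>0$
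arises in this way in a suitable basis of $U$~\cite{MH}. In particular,
$\rank\CA=\sum\min(\nu_i,2)$.

Call a system \emph{nearly symmetric} if the rational matrix
$G(s)-G(\sigma s)$ has rank one for some complex M\"obius
transformation $\sigma$ of order two. Our main result is the following.

\begin{thm}\label{main}
Let $\F$ be $\R$ or $\C$. Let $(A,B,C)$ be a minimal system which is
not nearly symmetric and satisfies
\begin{equation}\label{hyp}
\rank B+\rank\begin{bmatrix}C\\CA\end{bmatrix}\ \geq\ n+3 .
\end{equation}
Then the following are equivalent:
\begin{enumerate}
\item[(i)] $\chi_{(A,B,C)}$ is surjective over $\F$;
\item[(ii)] condition {\rm(L)} holds;
\item[(iii)] the Hermann--Martin curve is embedded.
\end{enumerate}
\end{thm}

If $\rank B=m\geq3$ and $\CA$ has maximal rank, then \eqref{hyp} holds
for all $n\leq m+2p-3$. By transposition, \eqref{hyp} may be replaced
by $\rank C+\rank[B\ AB]\geq n+3$.

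The proof uses a complete description of Kimura's range. A point
$a\in\PP^1$ is a \emph{vertex} of $H$ if $\dim(H_s\cap H_a)\geq p-1$
for all $s$. If $a$ is not a pole of $G$, this says that $G(s)-G(a)$
has rank one.

\begin{thm}\label{kimura}
Let $(A,B,C)$ be minimal, with $\rank B=m$, $\rank C=p$ and $n<m+p$.
If\/ $\F$ is algebraically closed, then $\chi_{(A,B,C)}$ is surjective.
If\/ $\F=\R$, a monic polynomial $\phi$ of degree $n$ lies outside the
image exactly when all of the following hold:
\begin{enumerate}
\item[(a)] $m$ and $p$ are even and $n=m+p-1$;
\item[(b)] $\phi$ has just one real root, counted with multiplicity;
\item[(c)] this root is a vertex of the Hermann--Martin curve.
\end{enumerate}
\end{thm}

Theorem~\ref{kimura} allows poles of any multiplicity. For simple
poles, including the parity obstruction, it overlaps with~\cite{FM},
and we claim no novelty there.

\medskip

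We begin with some notation. For an $m$-plane $K\subset U$, let
$\chi_H(K)\in P_n$ be the determinant of $H\to(U/K)\otimes\cO$. It is
defined up to a nonzero scalar. A nonzero form is \emph{attained} if it
is proportional to $\chi_H(K)$ for some $K$ defined over $\F$. The
planes complementary to $H_\infty$ are the row spaces of the matrices
$[K\ I]$, and
$$
\det\begin{bmatrix}D&N\\K&I\end{bmatrix}=\det(sI-A-BKC)
$$
when $\det D$ is monic. Hence a monic polynomial of degree $n$ is in the
image of $\chi_{(A,B,C)}$ if and only if it is attained. The dual curve
$H^\perp\subset U^*\otimes\cO$ has type $(p,m,n)$ and attains the same
forms. If all indices of $H$ are at most one, then every nonzero form
$\phi$ is attained: choose the coordinate on $\PP^1$ so that
$\phi(\infty)\neq0$, and apply Theorem~\ref{wonham}.

Deleting redundant inputs and outputs affects neither the hypotheses
nor the conclusions of Theorem~\ref{main}. So we assume that
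$\rank B=m$ and $\rank C=p$. Equivalently, $H$ is \emph{full}: its
fibres span $U$ and have no nonzero vector in common. Then all
$\nu_i\geq1$, and \eqref{hyp} reads $\kappa\geq3$, where
$$
\kappa=\kappa(H):=m-n+\sum_i\min(\nu_i,2)=m-\sum_i\max(\nu_i-2,0).
$$

Put $\cE=H^*$ and $V=U^*$. For a full curve, $V$ is a subspace of
codimension $n-m$ in $H^0(\cE)$ that generates $\cE$. Let $\Delta$ be an
effective divisor of degree $k\geq1$. Let $V(-\Delta)$ consist of the
sections in $V$ vanishing on $\Delta$, and let $H_\Delta\subset U$ be
its annihilator. Thus $H_\Delta$ is spanned by the fibres over
$\Delta$, with derivatives at multiple points. Set
$\rho(\Delta)=\dim H_\Delta-p$. The restriction
$H^0(\cE)\to\cE|_\Delta$ has rank $\sum\min(\nu_i+1,k)$, so
\begin{equation}\label{bounds}
\rho(\Delta)\geq m+p-n\quad\text{if }k=2,\qquad
\rho(\Delta)\geq\kappa\quad\text{if }k=3 .
\end{equation}

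The natural map $H_t\to U/H_b$ vanishes on the diagonal of
$\PP^1\times\PP^1$. Dividing by the equation of the diagonal gives a
bundle map
$$
M(t,b):H_t\longrightarrow U/H_b ,
$$
where we suppress a twist by a line bundle. Its rank is $\rho(t+b)$,
also when $t=b$. Away from the poles of $G$ it is the divided
difference $(G(t)-G(b))/(t-b)$. Define closed sets
$$
Y_j=\{(t,b)\in\PP^1\times\PP^1:\ \rho(t+b)\leq j\}.
$$
They are the same for $H$ and $H^\perp$, and $H$ is embedded if and
only if $Y_0=\emptyset$.

We shall often use the following dimension count. Suppose that each
point of a variety $Y$ imposes at least $k$ independent linear
conditions on a vector $v$, varying algebraically with the point. Then
a general $v$ satisfies these conditions only over a subset of
dimension at most $\dim Y-k$, and nowhere if $\dim Y<k$.

\begin{lem}\label{proj}
Let $H$ be full and $a\in\PP^1(\F)$. Suppose that $a$ is not a vertex
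and that $\rho(a+b)\geq1$ for all $b$. For general $v\in H_a$, let
$H^v$ be the saturated image of $H$ in $(U/\langle v\rangle)\otimes\cO$.
Then $H^v$ has type $(m-1,p,n-1)$, and
$$
\chi_H(K)=\ell_a\cdot\chi_{H^v}(K/\langle v\rangle)
\qquad\text{whenever }v\in K .
$$
The bundle $(H^v)^*$ is the kernel of the evaluation
$\cE\to\cE_a\xrightarrow{\,v\,}\F$. The indices of $H^v$ are obtained
by lowering a largest index of $H$ by one. In particular, $H^v$ is full
if $n>p$.
\end{lem}

\begin{proof}
The map $M(a,b)$ is never zero, and it has rank at least two for all
but finitely many $b$. So a general $v$ has $M(a,b)v\neq0$ for every
$b$. In particular, $v\notin H_b$ for $b\neq a$. Choose a local frame
$h_1,\dots,h_p$ of $H$ with $h_1(a)=v$. Since $M(a,a)v\neq0$, we have
$h_1'(a)\notin H_a$. Therefore $(h_1-v)/(s-a),h_2,\dots,h_p$ give a
local frame of $H^v$. This proves the assertions on the type, the
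determinant and the dual bundle.

Let $\nu$ be the largest index. The bundle $H(\nu)$ is globally
generated, so it has a section with value $v$ at $a$. As $v$ is general,
this section has a nonzero component in a trivial summand of $H(\nu)$.
It thus spans a direct summand $\cO(-\nu)$ of $H$, which becomes
$\cO(-\nu+1)$ in $H^v$. If $n>p$ then $\nu\geq2$, so $H^v$ contains no
nonzero constant vector. Its fibres clearly span $U/\langle v\rangle$.
\end{proof}

\begin{rem}\label{conj}
Let $H$ be real and $a$ nonreal. Suppose that Lemma~\ref{proj} applies
over $\C$ to $H$ at $a$, and then, for general $v$, to $H^v$ at
$\bar a$. The second centre of projection may be viewed as a vector
$v'\in H_{\bar a}$. A constructible property that holds for general
$v$, and then for general $v'$, holds on a dense open subset of
$H_a\times H_{\bar a}$. The pairs $(v,\bar v)$ are Zariski dense in
this space, so we may take $v'=\bar v$. The resulting curve is the
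saturated image of $H$ in $U/\langle v,\bar v\rangle$, and it is real.
\end{rem}

Say that $H$ has \emph{rank one} if there is a $p$-plane $\Sigma$ over
$\F$ with $\dim(H_s\cap\Sigma)\geq p-1$ for all $s$. Let such a curve be
full. Choose a general complement of $\Sigma$ and write $H_s$ as the row
space of $[I\ \,\widetilde G(s)]$, with $\Sigma$ the row space of
$[I\ 0]$. If $d\in P_n$ is the Pl\"ucker coordinate of the first block,
then $d\widetilde G$ is a matrix of forms of degree $n$ and has rank
one. Hence
$$
d\,\widetilde G=h\,uw^T ,
$$
where $h$ is a form and $u$, $w$ are nowhere vanishing vectors of
forms. By fullness, the spans $\cU$ and $\cW$ of the entries of $u$ and
$w$ have dimensions $p$ and $m$. Let $\cU\cW$ be the linear span of
their products.

\begin{lem}\label{rankone}
Up to scalars, the forms attained by this curve are the nonzero
elements of $d+h\,\cU\cW$ and the nonzero products $hfg$ with $f\in\cU$
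and $g\in\cW$.

If a full curve has a vertex $a$, then $n\geq m+p-1$. If equality holds
and $m,p\geq2$, then $a$ is the only vertex, and so is defined over
$\F$. A nonzero form $\phi$ is then attained if and only if
$\phi(a)\neq0$ or $\phi=\ell_afg$ with $f\in P_{p-1}$ and
$g\in P_{m-1}$.
\end{lem}

\begin{proof}
The row space of $[K_1\ K_2]$ gives the form
$$
d\det(K_2-K_1\widetilde G)=d\det K_2-h\,w^T\adj(K_2)K_1u .
$$
Invertible $K_2$ give the first family. If $K_2$ is singular, then
$\adj(K_2)K_1$ has rank at most one, and every matrix of rank one
occurs. This gives the second family.

For a vertex $a$, extend the field if necessary and take $\Sigma=H_a$.
Then $h(a)=0$ and $d(a)\neq0$, so
$$
n=\deg h+\deg u+\deg w\geq1+(p-1)+(m-1).
$$
Equality forces $h=\ell_a$, $\cU=P_{p-1}$ and $\cW=P_{m-1}$, which
gives the list of attained forms. For $b\neq a$, we may choose the
complement of $\Sigma$ so that $d(b)\neq0$. If $m,p\geq2$ and $s$ is
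general, then $u(s),u(b)$ are independent, and so are $w(s),w(b)$.
Thus $\widetilde G(s)-\widetilde G(b)$ has rank two, and $b$ is not a
vertex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{kimura}]
We prove the statement for all full curves with $n<m+p$ and all nonzero
forms $\phi$, with roots counted on $\PP^1$. The proof is by induction
on $n$. If $n=p$ or $n=m$, Theorem~\ref{wonham} applies. So let
$n>\max(m,p)$, which implies $m,p\geq2$. By \eqref{bounds},
Lemma~\ref{proj} applies at every point that is not a vertex.

\emph{Case 1: $\phi$ has a root $a\in\PP^1(\F)$.} Suppose first that
$a$ is a vertex. By Lemma~\ref{rankone}, $\phi$ is attained exactly
when $\phi/\ell_a$ is a product of forms of degrees $p-1$ and $m-1$.
This fails precisely when $\F=\R$, both degrees are odd, and
$\phi/\ell_a$ has no real root. That is the stated exception.

Suppose next that $a$ is not a vertex. Passing to the dual curve, we may
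assume that $m$ is even or $p$ is odd. Then $m-1$ and $p$ are not both
even. By induction $H^v$ attains $\phi/\ell_a$, and so $H$ attains
$\phi$.

\emph{Case 2: $\F=\R$ and $\phi$ has no real root.} Here $n$ is even.
If $n=m+p-1$, we may assume by duality that $m$ is odd and $p$ is even.
If $n<m+p-1$, then $m>n-p+1$. In both cases $m\geq3$.

Let $a$ be a root of $\phi$, and put $h=\ell_a\ell_{\bar a}$. By
Lemma~\ref{rankone}, neither $a$ nor $\bar a$ is a vertex of $H$.
Suppose that $\bar a$ is not a vertex of $H^v$ for general $v\in H_a$.
Then Remark~\ref{conj} gives a real curve of type $(m-2,p,n-2)$. This
curve is full or has all indices at most one. It attains $\phi/h$, by
induction or by Theorem~\ref{wonham}, and we are done.

We may therefore assume that $\bar a$ is a vertex of $H^v$ for general
$v$. Then $n=m+p-1$ by Lemma~\ref{rankone}, so $p$ is even. Let $R_s$ be
the image of $H_s$ in $U/H_{\bar a}$. For general $s$, this space has
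dimension at least two, but it has dimension at most one modulo a
general $v\in H_a$. Hence $\dim R_s=2$ and $R_s\supset R_a\neq0$. The
spaces $R_s$ span a space of dimension $m\geq3$, so $\dim R_a=1$. Thus
$\Sigma=H_a+H_{\bar a}$ is a real space of dimension $p+1$, and
$H\to(U/\Sigma)\otimes\cO$ has generic rank one.

Let $H^-$ be the kernel of this map, and write $H/H^-\cong\cO(-e)$.
Fullness gives $\deg H^-\leq-(p-1)$, so $e\leq m$. The map
$\cO(-e)\to(U/\Sigma)\otimes\cO$ consists of $m-1$ independent forms
divisible by $h$. Therefore $e=m$ and $H^-\cong\cO(-1)^{p-1}$, and
these forms are the entries of $hw$, where $w$ lists a basis of
$P_{m-2}$. Write
$$
(\Sigma\otimes\cO)/H^-\cong\cO(k_1)\oplus\cO(k_2),\qquad
k_1>k_2\geq0 ;
$$
the first inequality is strict because $k_1+k_2=p-1$ is odd. Since
$H^-$ has no cohomology, $\Sigma=P_{k_1}\oplus P_{k_2}$.

Fix a real complement $U'$ of $\Sigma$. As $H^1(H^-(m))=0$, the bundle
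$H$ is the direct sum of $H^-$ and a line bundle generated by $(c,hw)$,
with $c\in\Sigma\otimes P_m$. Let $(c_1,c_2)$ be the image of $c$ in
$P_{k_1+m}\oplus P_{k_2+m}$. It does not vanish at $a$, because
$\dim H_a=p$.

Let $K$ be spanned by a nonzero vector $y=(y_1,y_2)\in\Sigma$ and the
graph of a linear map $U'\to\Sigma$. Computing the determinant modulo
$H^-$ gives
\begin{equation}\label{form}
\chi_H(K)=y_1(c_2+hx_2)-y_2(c_1+hx_1).
\end{equation}
As the graph varies, $(x_1,x_2)$ runs through
$P_{k_1+m-2}\oplus P_{k_2+m-2}$. If $y_1,y_2$ have no common zero, then
$y_1x_2-y_2x_1$ runs through $P_{n-2}$. So it suffices to find real
forms $y_1,y_2$ without common zero such that $y_1c_2-y_2c_1$ vanishes
at $a$.

Suppose that $c_2(a)\neq0$. Choose $y_2$ with $y_2(a)\neq0$. As
$k_1\geq1$, some real $y_1$ takes the required value at $a$. If
$k_2=0$, there is no common zero. Otherwise $k_1\geq2$, and we remove
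common zeros by adding a general multiple of $h$ to $y_1$.

Suppose that $c_2(a)=0$. Then $k_2\neq0$, since otherwise $H_a$ would be
the real subspace $\{y_2=0\}$, whereas $H_a\neq H_{\bar a}$. If
$k_2\geq2$, take for $y_2$ a nonzero multiple of $h$, and take $y_1$
general. If $k_2=1$, we argue directly: take $y_2=0$, and let $y_1$ be a
real factor of $\phi/h$ of the even degree $p-2$. Then \eqref{form} runs
through all multiples of $hy_1$ in $P_n$, and $\phi$ is one of them.
\end{proof}

We now turn to curves with $\kappa\geq3$. The next lemma explains why
nearly symmetric systems appear.

\begin{lem}\label{pairs}
Let $H$ be a full complex curve with $\kappa\geq3$. For each $b$ there
is at most one $t$ with $(t,b)\in Y_1$. If $Y_1$ is infinite, it is the
graph of a M\"obius transformation of order two.
\end{lem}

\begin{proof}
For $t\neq t'$ we have $H_{b+t+t'}=H_{b+t}+H_{b+t'}$, and both summands
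contain $H_b$. So \eqref{bounds} gives
$3\leq\rho(b+t)+\rho(b+t')$, which proves the first claim.

The set $Y_1$ is symmetric. An irreducible curve in it therefore
projects bijectively to both factors, and is all of $Y_1$. It is the
graph of a M\"obius transformation $\sigma$ with $\sigma^2=1$. Suppose
that $\sigma=1$. Near a general point we can then write
$H_{2s}=H_s+\langle x(s)\rangle$. Differentiating gives
$H_{3s}=H_{2s}+\langle x'(s)\rangle$, so $\rho(3s)\leq2$. This
contradicts \eqref{bounds}.
\end{proof}

Call $H$ \emph{regular} if $Y_0$ is empty, $Y_1$ is finite and
$Y_2\neq\PP^1\times\PP^1$. Call it \emph{thin} if
$Y_2=\PP^1\times\PP^1$.

\begin{lem}\label{persist}
Let $H$ be a full embedded complex curve with $\kappa\geq3$ and with
some index at least three. Then Lemma~\ref{proj} applies at every point
$a$. For general $v\in H_a$, the curve $H^v$ is full and embedded, and
$\kappa(H^v)=\kappa(H)$. If $H$ is regular or thin, then $H^v$ is
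regular or thin.
\end{lem}

\begin{proof}
There is no vertex, by Lemma~\ref{pairs}, so Lemma~\ref{proj} applies.
It shows that $H^v$ is full. Both $m$ and $\sum\max(\nu_i-2,0)$ drop by
one, so $\kappa$ is unchanged.

For a divisor $\Delta$ of degree two, let $S_\Delta$ be the image of
$V(-\Delta)$ in the fibre $\cE(-\Delta)_a$. This fibre is identified
with $H_a^*$ up to a scalar. By \eqref{bounds},
\begin{equation}\label{S}
\dim S_\Delta=\rho(\Delta+a)-\rho(\Delta)\geq3-\rho(\Delta).
\end{equation}
On passing to $H^v$, the space $V$ is replaced by a hyperplane. By the
description of $(H^v)^*$, the space $V(-\Delta)$ is replaced by the
kernel of $V(-\Delta)\to S_\Delta\xrightarrow{\,v\,}\C$. Hence
$\rho(\Delta)$ drops by one if $v$ annihilates $S_\Delta$, and is
unchanged otherwise. In particular, a thin curve stays thin.

By Lemma~\ref{pairs}, the divisors with $\rho(\Delta)=1$ form a family
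of dimension at most one. By \eqref{S}, each has $\dim S_\Delta\geq2$.
A general $v$ annihilates none of these spaces, so $H^v$ is embedded.

If $H$ is regular, the divisors with $\rho(\Delta)=2$ also form a family
of dimension at most one, and each has $S_\Delta\neq0$. A general $v$
annihilates $S_\Delta$ for only finitely many of them. So $Y_1$ stays
finite, and $H^v$ is regular or thin.
\end{proof}

Repeated projection ends in one of two situations. The next two
propositions treat them.

\begin{prop}\label{regular}
Let $H$ be a full regular curve over $\R$ or $\C$, with $\kappa\geq3$
and $\sum\max(\nu_i-2,0)\leq1$. Then $H$ attains every nonzero form of
degree $n$.
\end{prop}

\begin{proof}
Put $e=3$ if some index equals three, and $e=2$ otherwise. Then
$m\geq e+1$, and $H(e)$ is globally generated. A section $v$ of $H(e)$
lies in $U\otimes P_e$, so each $\lambda\in P_e^*$ gives a vector
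$\lambda(v)\in U$. We claim that a general $v$ has the following
property over $\C$:
\begin{equation}\label{claim}
\lambda(v)\in H_b\ \Longrightarrow\
\lambda\text{ is a multiple of evaluation at }b .
\end{equation}

Given $b$ and $\lambda$, define $\mu\in P_{e-1}^*$ by
$\mu(f)=\lambda(\ell_bf)$. The image of $v$ in $(U/H_b)\otimes P_e$ has
the form $\ell_b\tilde v$, and $\lambda(v)\equiv\mu(\tilde v)$ modulo
$H_b$. We must show that $\mu(\tilde v)\neq0$ for all $b$ and all
$\mu\neq0$.

First let $\mu$ be proportional to evaluation at a point $t$. This is
always the case if $e=2$. The equation $\mu(\tilde v)=0$ says that
$M(t,b)v(t)=0$, which imposes $\rho(t+b)$ independent conditions on $v$.
By regularity, the pairs with $\rho(t+b)=j$ form a set of dimension less
than $j$. So a general $v$ satisfies none of these equations.

Now let $e=3$, and let $\mu$ not be proportional to an evaluation. Then
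the pairing $(f,g)\mapsto\mu(fg)$ on $P_1$ is nondegenerate. Let
$r_i\in U\otimes P_{\nu_i}$ generate the summands of $H$, with
$\nu_p=3$. Write $v=\sum u_ir_i$ with $u_i\in P_{3-\nu_i}$; we may
assume that the scalar $u_p$ is nonzero. Define $\tilde r_i$ in the same
way as $\tilde v$. Let $T_b\subset U/H_b$ be spanned by the coefficients
of $\tilde r_1,\dots,\tilde r_{p-1}$, and put $k=\dim T_b$.

By fullness, the map $\mu\mapsto\mu(\tilde r_p)$ from $P_2^*$ to
$(U/H_b)/T_b$ is onto. Its kernel has dimension $3-(m-k)\leq k-1$. The
equation $\mu(\tilde v)=0$ forces $\mu$ into this kernel. So, for each
value of $k$, the possible pairs $(b,[\mu])$ form a family of dimension
at most $k-1$. For each of them, $\sum_{i<p}\mu(u_i\tilde r_i)$ runs
through all of $T_b$, because $\nu_i\leq2$ for $i<p$ and the pairing is
nondegenerate. Each pair thus imposes $k$ independent conditions on $v$.
This proves \eqref{claim}.

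Choose such a $v$ over $\F$. By \eqref{claim}, its $e+1$ coefficients
are independent, and their span $K_0$ satisfies
$K_0\cap H_b=\langle v(b)\rangle$ for every $b$. Hence
$H'=H/\cO(-e)v$ is a subbundle of $(U/K_0)\otimes\cO$ of rank $p-1$.
Choose a general $m$-plane $K\supset K_0$ over $\F$. For each $b$, the
planes $K/K_0$ meeting $H'_b$ have codimension at least two. So $K/K_0$
meets no fibre of $H'$, and we get an exact sequence
$$
0\longrightarrow H'\longrightarrow(U/K)\otimes\cO
\xrightarrow{\ w\ }\cO(n-e)\longrightarrow0 .
$$

Parametrize the planes near $K$ by $X\in\operatorname{Hom}(K,U/K)$.
Then $\chi_H$ becomes a polynomial map to $P_n$ that vanishes at $X=0$.
Up to a nonzero constant, its derivative there is $X\mapsto w(Xv)$. The
coefficients of $v$ are independent, so $Xv$ is an arbitrary element of
$(U/K)\otimes P_e$. Also $H^1(H'(e))=0$, because $H'(e)$ is a quotient
of $H(e)$. The derivative is therefore onto $P_n$. By the implicit
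function theorem, the image of $\chi_H$ contains a neighbourhood of $0$,
and hence a nonzero multiple of every nonzero form.
\end{proof}

\begin{prop}\label{thin}
A full thin curve over $\R$ or $\C$ with $\kappa\geq3$ attains every
nonzero form of degree $n$.
\end{prop}

\begin{proof}
By Lemma~\ref{pairs}, there is no vertex, and $\rho(s+t)=2$ for general
$s,t$. If $n<m+p$, we apply Theorem~\ref{kimura}, which was proved for
all nonzero forms. So let $n\geq m+p$. Then $\kappa\geq3$ implies that
$m\geq3$ and that at least three indices exceed one.

\emph{Step 1: curves of rank one.} Use the notation of
Lemma~\ref{rankone}, and let $\nu$ be the largest index. Let $H^-$ be
the kernel of $H\to(U/\Sigma)\otimes\cO$; it is also the kernel of
$u:\Sigma\otimes\cO\to\cO(\deg u)$. The line subbundle $(H/H^-)^*$ of
$\cE$ has degree $\deg h+\deg w$. Therefore
$$
m-1\leq\deg w\leq\deg h+\deg w\leq\nu\leq m-1,
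$$
where the last inequality follows from $\kappa\geq3$. So $h$ is
constant, $\cW=P_\nu$, and $(H/H^-)^*$ is a direct summand of $\cE$.
The indices of $H^-$ are then at most $\nu$, and $H^1(H^-(\nu))=0$. This
gives $\cU\cW=P_n$. By Lemma~\ref{rankone}, every nonzero form is
attained.

\emph{Step 2: if $(m,p)\neq(3,3)$, then $H$ has rank one.} We use an
elementary fact: if $k$-planes meet pairwise in dimension at least
$k-1$, then they all contain one $(k-1)$-plane or all lie in one
$(k+1)$-plane. This step needs only that $H$ is full, that $m,p\geq3$,
and that $\rho(s+t)=2$ in general. These properties and the conclusion
are invariant under duality, so we may assume $p\geq4$.

Fix a general $b$. Write $H_s$, for general $s$, as the graph of a map
$G_s$ from $H_b$ to a complement. This map has rank two. Let $R_s$ be
its image and $N_s=H_b\cap H_s$ its kernel. Since $m\geq3$, fullness
gives $\dim(R_s+R_t)\geq3$ for general $s,t$. The map $G_s-G_t$ factors
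through $R_s\oplus R_t$, so Sylvester's inequality gives
$$
2=\rank(G_s-G_t)\geq\operatorname{codim}_{H_b}(N_s\cap N_t)+3-4 .
$$
Thus the $(p-2)$-planes $N_s$ meet pairwise in dimension at least
$p-3$. By fullness they have no common nonzero vector. Hence they span a
hyperplane $H^-_b$ of $H_b$.

For general $b$ and $s$, both $H^-_b$ and $H^-_s$ contain the
$(p-2)$-plane $H_b\cap H_s$. The same fact now shows that the spaces
$H^-_b$ span a $p$-plane $\Sigma$. The construction commutes with
conjugation, so $\Sigma$ is defined over $\F$. Thus $H$ has rank one.

\emph{Step 3: $m=p=3$.} Now $\kappa\geq3$ forces all three indices to
equal two. So $\cE=Z\otimes\cO(2)$ with $\dim Z=3$. The annihilator $R$
of $V\subset Z\otimes P_2$ has dimension three. For $q\in P_2$ define
$$
\theta(q):R\to Z^*,\qquad r\mapsto r(\,\cdot\otimes q).
$$
The kernel of its transpose is $\{z:z\otimes q\in V\}$. So $\theta(q)$
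has rank $\rho(\operatorname{div}q)$, which equals two in general. The
adjugate of $\theta$ has rank one and quadratic entries. We can factor
it over $\F$ as $\gamma(q)\,x(q)y(q)^T$, where $\gamma$ is scalar and
each of the homogeneous vectors $x(q)\in R$ and $y(q)\in Z$ has coprime
entries. Then $\theta(q)x(q)=0$ and $y(q)\otimes q\in V$.

If $y$ is constant, then $V$ contains three independent sections of a
line subbundle of $\cE$. So $H$ has rank one, and Step~1 applies. Assume
that $y$ is not constant. The vector $x$ is not constant either, since
no nonzero element of $R$ vanishes on $Z\otimes P_2$. So $x$ is a linear
map $P_2\to R$ of rank at least two.

Suppose its rank is two, say $x(q)=q_1r_1+q_2r_2$ with independent
linear functions $q_1,q_2$ of $q$. Then $\theta(q)x(q)=0$ forces
$r_1=\zeta\otimes q_2$ and $r_2=-\zeta\otimes q_1$ for some nonzero
$\zeta\in Z^*$. The image of $\zeta:V\to P_2$ then has dimension at most
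one. This is impossible, because $V$ generates $\cE$.

Hence $x$ is bijective. The bilinear map $(q',q)\mapsto\theta(q)x(q')$
is alternating. The induced map $\wedge^2P_2\to Z^*$ is onto, since $y$
is not constant. It identifies $Z$ with $P_2$, and $V$ with the
symmetric tensors in $P_2\otimes P_2$. In other words, $V$ is the space
of ternary quadratic forms, and the section attached to a form is its
gradient along a fixed smooth parametrized conic. So $\chi_H(K)$ is the
restriction to this conic of the Jacobian determinant of the net
$K^\perp$.

Every nonzero $\phi\in P_6$ is the restriction of a smooth cubic. To see
this, take any cubic restricting to $\phi$ and add the equation of the
conic times a general linear form. The result is smooth off the zeros of
$\phi$ by Bertini's theorem, and smooth at these zeros because the conic
is smooth. Over $\R$ or $\C$, a smooth cubic is projectively equivalent
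to $X_1^3+X_2^3+X_3^3+\lambda X_1X_2X_3$ for some
$\lambda\in\F$~\cite{BM}. Choose $\tau\in\F$ with
$2\tau^3+\lambda\tau^2+1=0$. The Jacobian determinant of
$$
X_1^2+2\tau X_2X_3,\qquad X_2^2+2\tau X_1X_3,\qquad X_3^2+2\tau X_1X_2
$$
is $8\bigl((1+2\tau^3)X_1X_2X_3-\tau^2(X_1^3+X_2^3+X_3^3)\bigr)$. This
is a nonzero multiple of the cubic, so $\phi$ is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The monic polynomials of degree $n$ span $P_n$, so (i) implies (ii). If
(ii) holds, the Pl\"ucker coordinates of $H$ parametrize a rational
normal curve of degree $n$. This gives (iii).

Assume (iii). The system is not nearly symmetric, so $Y_1$ is finite by
Lemma~\ref{pairs}. Hence $H$ is regular or thin. We show by induction on
$n$ that a full curve with $\kappa\geq3$ which is regular or thin
attains every nonzero form $\phi$.

By Propositions~\ref{regular} and~\ref{thin}, we may assume that $H$ is
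regular and that $\sum\max(\nu_i-2,0)\geq2$. Let $a$ be a root of
$\phi$. If $a\in\PP^1(\F)$, then Lemma~\ref{persist} and the induction
hypothesis show that $H^v$ attains $\phi/\ell_a$. Otherwise $\F=\R$ and
$a$ is not real. The curve $H^v$ is embedded and still has an index at
least three, so Lemma~\ref{persist} applies again at $\bar a$. By
Remark~\ref{conj} we obtain a real full curve with $\kappa\geq3$ which
is regular or thin. By induction it attains
$\phi/(\ell_a\ell_{\bar a})$. In both cases Lemma~\ref{proj} shows that
$H$ attains $\phi$. This proves (i).
\end{proof}

\begin{rem}
Condition (L) can be tested without listing the minors $g_\alpha$. Take
distinct numbers $s_0,\dots,s_n$ that are not eigenvalues of $A$. Then
(L) says that the Pl\"ucker vectors of the matrices $[I\ \,G(s_i)]$ are
independent. By the Cauchy--Binet formula, their Gram matrix is
$$
\Bigl(\det\bigl(I+G(s_i)G(s_j)^*\bigr)\Bigr)_{i,j=0}^{n}.
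$$
Under the hypotheses of Theorem~\ref{main}, the system is therefore
arbitrarily pole assignable if and only if this one matrix is
nonsingular.
\end{rem}

Two examples show the limits of these results.

\begin{exmp}\label{sharp}
Let $m,p\geq2$ and $m+p-1\leq n\leq m+2p-2$. Choose integers
$0=j_1<\dots<j_p=n-m$ whose consecutive differences are at most two. Put
$$
u=(s^{j_1},\dots,s^{j_p})^T,\qquad w=(1,s,\dots,s^{m-1})^T,\qquad
\widetilde G=\frac{s\,uw^T}{(s+1)^n},
$$
and take a minimal realization of $G=\widetilde G-\widetilde G(\infty)$.
Its curve is full. The polynomials $(s+1)^n$ and $su_iw_k$ span $P_n$,
so the order is $n$ and (L) holds.

If $n=m+p-1$ and $m,p$ are even, then $s(s^2+1)^{(n-1)/2}$ cannot be
assigned over $\R$. So the exception in Theorem~\ref{kimura} occurs.

Now let $n\geq m+p$. By Lemma~\ref{rankone}, the attained forms that
vanish at $0$ are the products $sfg$. They form a set of dimension at
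most $m+p-1<n$. So a general monic polynomial vanishing at $0$ cannot be
assigned, even over $\C$. In particular, Theorem~\ref{kimura} does not
extend to $n=m+p$.

The kernel of $u$ is a subbundle of $H$ with indices $j_{i+1}-j_i\leq2$.
The quotient is $\cO(-m)$, so the extension splits and $\kappa=2$. If
$n\leq m+2p-3$, we may take $j_2=1$. Then $G(s)-G(t)$ has rank two for
all distinct $s,t\in\C\setminus\{0,-1\}$, and the system is not nearly
symmetric. Hence the constant $3$ in \eqref{hyp} cannot be lowered
to~$2$.
\end{exmp}

\begin{exmp}
Let $m\geq3$ and $k\geq m+2$, and write $z=1/s$. Let $g$ be the column
with entries
$$
z,\ z^2,\ z^4,\ \dots,\ z^{2k-2},\ z^{2k-1},\ z^{2k},
$$
and let $G$ be block diagonal with blocks $g$ and $z^2I_{m-1}$. The
order is $n=2k+2m-2$. All indices are at most two, so $\kappa=m$. The
minors of $[I\ \,G]$ include $1,z,z^{n-1},z^n$ up to sign, so the curve
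is embedded. No minor involves $z^{2m+1}$, so (L) fails. Here
$G(s)-G(-s)$ has rank one. Thus nearly symmetric systems must be
excluded from Theorem~\ref{main}, however large $\kappa$ may be.
\end{exmp}

We have not classified the nearly symmetric systems that satisfy
\eqref{hyp} and (L) with $n\geq m+p$. For them, over $\C$,
Theorem~\ref{rs} remains the exact criterion.

\end{document}
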